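# The Minimax Regret of Coactive Learning from Feedback that Improves Only on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

In Coactive Learning, a system presents an object and the user answers with another one. Shivaswamy and Joachims (2012) proved that the total regret is $O(\sqrt T/\alpha)$ when the answer recovers an $\alpha$ fraction of the missing utility, even if it does so only in expectation. For such feedback in dimension $N$, the best recent results give $O(\sqrt N/\alpha^2)$. We show that the minimax total regret is, up to logarithmic factors,

$$\min\Big\{T,\ \frac{\sqrt T}{\alpha},\ \frac{\sqrt N}{\alpha^{5/4}},\ \frac{N^{2/3}}{\alpha}\Big\}.$$

One deterministic algorithm attains all four rates without knowing $\alpha$, and it tolerates violations of the feedback model. It also has regret $O(N/\alpha)$ at every horizon, with no logarithmic factor. In contrast, learners that fix a weight vector before seeing the context can be forced to incur $\Omega(\sqrt N/\alpha^2)$. Our algorithm is not computationally efficient.

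## 1. Introduction

Many systems learn from the changes that users make to their output. These changes tend to help, but any single one may do harm.

**Web search:** Promoting a clicked result usually improves the ranking, yet some clicks are drawn by a misleading title.

**Recommendation:** A user who rejects a suggested film may choose one that she ends up liking less.

**Translation:** An edit may repair one phrase and break another.

The main theorem of Shivaswamy and Joachims (2012) bounds the total regret of their Preference Perceptron by

$$\frac1\alpha\sum_{t=1}^T\xi_t+\frac{2R\|w_*\|}{\alpha}\sqrt T. \tag{1}$$

Here $\alpha$ measures the quality of the feedback, $\xi_t$ measures violations of the feedback model, $R$ bounds the features, and $w_*$ is the user's utility vector. Their Corollary 3 extends (1) to users who improve the output only on average. We ask how far (1) can be lowered while keeping this generality.

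We make three contributions. First, we give an algorithm for which $T$ under the square root in (1) is replaced, up to logarithmic factors, by

$$\min\{T,\ N/\sqrt\alpha,\ N^{4/3}\}.$$

The same algorithm has a horizon-independent bound that is linear in $1/\alpha$. Second, we prove a matching lower bound for all $N$, $T$ and $\alpha$. In particular, the rate $\sqrt N/\alpha$, which is attainable when feedback never does harm, is impossible here. Third, we show that the previous best rate $\sqrt N/\alpha^2$ cannot be improved within the class of algorithms that achieved it. For example, at $\alpha=N^{-1/2}$ the regret drops from $N^{3/2}$ to $\tilde\Theta(N^{9/8})$.

## 2. Related Work

When the user always returns an optimal object, Coactive Learning becomes online inverse linear optimization, also called contextual recommendation. The total regret in that problem was reduced from $O(\sqrt T)$ (Bärmann et al., 2017) to bounds logarithmic in $T$ (Gollapudi et al., 2021; Besbes et al., 2025; Sakaue et al., 2025), and then to $O(N)$ (Dewasurendra, 2026; Cai et al., 2026). Sakaue (2026a) reached the optimal $O(\sqrt N)$, and Gupta et al. (2026) and Zhou (2026) did so efficiently. The last two results give $O(\sqrt N/\alpha)$ when every individual response is strictly $\alpha$-informative.

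For feedback that is informative only in expectation, the standard guarantee is (1); see also Jain et al. (2015). The strongest guarantee that we can extract from the literature comes from Sakaue (2026b, Theorem 1), the work closest to ours. Let $z_t$ be the utility gained by the user's response, and take unit norms. That theorem implies

$$\sum_tz_t\le C\Big(\sqrt N+N^{1/4}\big(\textstyle\sum_t(z_t)_-\big)^{1/2}\Big).$$

Without slack, $\mathbf E(z_t)_-\le\mathbf E(z_t)_+$, which is at most the expected regret of round $t$. Solving for the regret gives $O(\sqrt N/\alpha^2)$. Sakaue shows that the analogous inverse-square dependence is optimal in noisy contextual search. We show that it is not optimal in Coactive Learning.

Several of our tools have precedents. Dewasurendra (2026) and Sakaue (2026a) hedge over accuracy scales. Chaining of mutual information is due to Asadi et al. (2018) and was used for bandits by Gouverneur et al. (2024). Lattimore and György (2021) turn information-theoretic arguments into adversarial algorithms. The martingale of posterior means under Gaussian observations is the stochastic localization of Eldan (2013). Huang et al. (2017) obtain fast rates from curvature of the decision set, and Koolen and van Erven (2015) adapt to a parameter by summing potentials. Our proofs rely only on textbook facts.

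## 3. Coactive Learning Model

In round $t$ the learner sees a context $x_t$, presents $y_t\in\mathcal Y$, and receives $\bar y_t\in\mathcal Y$. Contexts may depend on the past. The utility is $U(x,y)=w_*^\top\phi(x,y)$, where $w_*\in\mathbb R^N$ is unknown and $\|\phi\|\le R$. Each set $\phi(x,\mathcal Y)$ is compact, and all strategies are measurable. With $y_t^*$ an optimal object for $x_t$, the average regret is

$$REG_T=\frac1T\sum_{t=1}^T\big(U(x_t,y_t^*)-U(x_t,y_t)\big).$$

The total regret is $T\cdot REG_T$.

### 3.1 Quantifying Feedback Quality

Following Shivaswamy and Joachims (2012), feedback is *expected $\alpha$-informative* if

$$\mathbf E_t\big[U(x_t,\bar y_t)-U(x_t,y_t)\big]\ \ge\ \alpha\big(U(x_t,y_t^*)-U(x_t,y_t)\big)-\xi_t. \tag{2}$$

The expectation is conditional on the past, $x_t$ and $y_t$, which also determine the slack $\xi_t\ge0$. Deterministic $\alpha$-informative feedback is a special case.

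We write $c,C$ for positive absolute constants, and $\lesssim$ for inequality up to such a constant.

## 4. Coactive Learning Algorithms

Rescale so that $R=1$, and identify each object with its feature vector. Round $t$ then offers a compact subset $\mathcal Y_t$ of the unit ball. Put

$$g_t=\bar y_t-y_t,\qquad h_t(w)=\max_{y\in\mathcal Y_t}w^\top y,\qquad r_t(w)=h_t(w)-w^\top y_t.$$

The proof of (1) bounds $\sum_tw^\top g_t$. We instead bound $\sum_tc_t(w)\,w^\top g_t$, where the multiplier $c_t(w)$ is close to one and is fixed before the user responds. Such a multiplier passes through the expectation in (2). Its dependence on $w$ lets the learner maximize a curved function of $y$, and the curvature pays for the variance of the feedback.

Fix $\varepsilon\in(0,1]$ and let $L=C_0\log(2NT)/\varepsilon$, where $C_0$ is a sufficiently large absolute constant. Let $W\ni0$ be a $1/T$-net of the unit ball with $\log|W|\le N\log(3T)+1$.

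The algorithm runs several *trackers*. A tracker specifies random views $V_1,\dots,V_K$ of a point $w\in W$, with $V_K=w$, and weights $\lambda_1,\dots,\lambda_K>0$. It stores a score $S:W\to\mathbb R$, whose potential is

$$\Phi(S)=\max_\mu\Big\{\mathbb E_{w\sim\mu}S(w)+\sum_{k=1}^K\lambda_kI_k(\mu)\Big\}.$$

Here $I_k(\mu)$ is the mutual information between $w\sim\mu$ and $(V_1,\dots,V_k)$.

In each round, consider the auxiliary experiment that draws $w$ from the maximizing $\mu$ and then draws its views. The symbols $\mathbb E,\mathbb P$ refer to this experiment, while $\mathbf E$ refers to the interaction. Let $\mathcal F_k=\sigma(V_1,\dots,V_k)$, with $\mathcal F_0$ trivial, and put

$$m_k=\mathbb E[w\mid\mathcal F_k],\qquad \Delta_0=m_0,\qquad\Delta_k=m_k-m_{k-1},\qquad u_k=\Delta_k^\top y_t.$$

Each tracker supplies a continuous function $Q$ before $y_t$ is chosen. Once $y_t$ is chosen, it supplies a random multiplier $B$ and a penalty.

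**The net tracker.** Let $K=\lceil\log_2T\rceil+1$. For $k<K$, the view $V_k$ is the point nearest to $w$ in a fixed $2^{-k}$-net of the unit ball of size at most $(3\cdot2^k)^N$. Set $\lambda_k=1100\cdot2^{-k/4}/\varepsilon$ and $a_k=\varepsilon2^{k/2}/84$. There is no penalty, and

$$Q(y)=\Big(1+\frac\varepsilon6\Big)m_0^\top y+\frac12\sum_{k=0}^Ka_k\mathbb E(\Delta_k^\top y)^2,\qquad B=1+\frac\varepsilon6+\sum_{k=0}^Ka_ku_k.$$

**The Gaussian trackers.** Let $K=\lceil\log_2\sqrt N\rceil+1$ and $\tau_k=2^{-k}$. For $k<K$, let $V_k=w+\tau_k\gamma_k$ with independent standard Gaussian vectors $\gamma_k$. There is one tracker for each $J\in\{0,\dots,K\}$, with parameters

$$\rho=L^2\tau_J,\qquad\eta=\eta_J=L^{-6}(\tau_K^4/\tau_J)^{1/3},\qquad\lambda_k=\tau_k^2/\eta,\qquad a_k=1/\rho+L^2/\lambda_k.$$

Let $H$ be the smallest conditional median of $h_t(w)$ given $\mathcal F_J$. Define the $\mathcal F_J$-measurable quantities

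$$M=\sum_{k>J}a_k\mathbb E[\Delta_k\Delta_k^\top\mid\mathcal F_J],\qquad \ell(y)=m_J^\top y-H,\qquad q(y)=\ell(y)+\tfrac12y^\top My,$$

and the event $\mathcal E_y=\{\ell(y)\le\rho/2,\ y^\top My\le\rho/L\}$. Write $\operatorname{clip}(s;a)$ for the projection of $s$ onto $[-a,a]$. Set

$$Q(y)=m_0^\top y+\frac\rho L\,\mathbb E\,e^{\min\{q(y)/\rho,\,1\}},\qquad B=1+p\Big(1+\sum_{k>J}b_k\Big),$$

where $p=L^{-1}e^{q(y_t)/\rho}\,\mathbf 1[\mathcal E_{y_t}]$ and $b_k=a_k\operatorname{clip}(u_k;L\tau_k)$. The penalty at $w$ is $L^4\eta\,\mathbf 1[r_t(w)>\rho]$.

> **Algorithm 1. Curved Preference Learner.**
>
> Initialize $\theta\leftarrow0$, and $S\leftarrow0$ in every tracker. For $t=1,\dots,T$:
>
> 1. Observe $x_t$.
> 2. Present $y_t\leftarrow\arg\max_{y\in\mathcal Y_t}\ \frac2T\theta^\top y+\frac\varepsilon NQ^{\rm net}(y)+\sum_J\frac{\eta_J}{L^2}Q^J(y)$.
> 3. Obtain $\bar y_t$ and set $\theta\leftarrow\theta+g_t$.
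> 4. In every tracker, set $S(w)\leftarrow S(w)+\mathbb E[B\mid w]\,w^\top g_t-\text{penalty}(w)$.

**Theorem 1.** *For every $\alpha\in(0,1]$ and every $w_*$, under feedback satisfying (2), Algorithm 1 has*

$$\mathbf E[REG_T]\le\frac{1+\varepsilon}{\alpha T}\sum_{t=1}^T\mathbf E\xi_t+\frac{CR\|w_*\|}{\alpha T}\min\Big\{\sqrt T,\ \frac N\varepsilon,\ L^8N^{2/3},\ \frac{L^8\sqrt N}{\alpha^{1/4}}\Big\}.$$

**Proof.** Lemmas 3 and 4 below show that every tracker has $B\in[1,1+\varepsilon/3]$. They also show that, for all $y_t,\bar y_t\in\mathcal Y_t$, its updated score $S'$ satisfies

$$\Phi(S')-\Phi(S)\le Q(\bar y_t)-Q(y_t)+1/T. \tag{3}$$

Finally, they give $\Phi^{\rm net}(0)\lesssim N/\varepsilon$ and $\Phi^J(0)\le L/\eta_J$. There are at most $L$ Gaussian trackers, so

$$\frac{\|\theta\|^2}T+\frac\varepsilon N\Phi^{\rm net}+\sum_J\frac{\eta_J}{L^2}\Phi^J$$

is initially $O(1)$. By (3) and the choice of $y_t$, it grows by $O(1/T)$ per round. Each term is nonnegative, because $S(0)=0$ throughout. Since $\Phi(S)\ge\max_wS(w)$, after round $T$ we have, for all $w\in W$,

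$$\|\theta\|\lesssim\sqrt T,\qquad S^{\rm net}(w)\lesssim N/\varepsilon,\qquad S^J(w)\lesssim L^2/\eta_J. \tag{4}$$

By homogeneity assume $\|w_*\|=1$. Let $\mathcal R=\mathbf E\sum_tr_t(w_*)$ and $\Xi=\sum_t\mathbf E\xi_t$. By (2), $\alpha\mathcal R-\Xi\le\mathbf E\,w_*^\top\theta\lesssim\sqrt T$, which is the first bound.

Now fix $w\in W$ within $1/T$ of $w_*$. Suppose that a tracker's penalty is always at most $(\alpha\varepsilon/3)r_t(w)$. Its multiplier $\mathbb E[B\mid w]$ is fixed before $\bar y_t$ is drawn, so (2) gives, for the final score,

$$\mathbf E\,S(w)\ge\alpha(1-\varepsilon/3)\mathcal R-(1+\varepsilon/3)\Xi-6.$$

As $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, it remains to apply (4) to suitable trackers.

The net tracker has no penalty and gives the second bound. The tracker $J=0$ has $\rho>2$, so its penalty vanishes. It gives the third bound, since $L^2/\eta_0\lesssim L^8N^{2/3}$.

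If $\tau_K\alpha^{-3/4}>1$, the fourth bound follows from the third. Otherwise choose $J$ with $\tau_K\alpha^{-3/4}\le\tau_J<2\tau_K\alpha^{-3/4}$. Its penalty is at most

$$(L^4\eta/\rho)\,r_t(w)=L^{-4}(\tau_K/\tau_J)^{4/3}r_t(w)\le\alpha L^{-4}r_t(w),$$

and $L^2/\eta_J\lesssim L^8\sqrt N\alpha^{-1/4}$. ∎

The algorithm needs $T$ and $R$, but not $\alpha$, $\|w_*\|$ or the slacks. The coefficient of the slack term cannot go below $1/\alpha$. A user who always returns $y_t$ reveals nothing, and her total slack is exactly $\alpha$ times the total regret.

In Sections 4.1–4.3 we fix a round and drop the index $t$. Put $z=w^\top g$ and $z_k=\Delta_k^\top g$, so that $z=\sum_{k=0}^Kz_k$.

### 4.1 Change in the Potential

**Lemma 2.** *The maximizer $\mu$ in $\Phi(S)$ is unique and has full support. Let $G_k$ be bounded and $\mathcal F_k$-measurable for $0\le k\le K$. If $S'(w)\le S(w)+\mathbb E[\sum_kG_k\mid w]$ for all $w$, then*

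$$\Phi(S')-\Phi(S)\le G_0+\sum_{k\ge1}\lambda_k\log\mathbb Ee^{G_k/\lambda_k}.$$

**Proof.** Each $I_k$ is concave. The last one is the entropy, which is strictly concave and has infinite slope at the boundary. This proves the first claim.

Let $P_k^w$ be the law of $(V_1,\dots,V_k)$ given $w$, and $P_k^\mu$ its mixture under $\mu$. First-order optimality says that $S(w)+\sum_k\lambda_k\mathrm{KL}(P_k^w\|P_k^\mu)$ is constant in $w$. Averaging under $\mu$ identifies the constant as $\Phi(S)$. Averaging under any other $\mu'$ gives

$$\mathbb E_{\mu'}S+\sum_k\lambda_kI_k(\mu')=\Phi(S)-\sum_k\lambda_k\mathrm{KL}(P_k^{\mu'}\|P_k^\mu).$$

Add $\sum_k\mathbb E_{\mu'}G_k$ to both sides. Then apply the Gibbs inequality $\mathbb E_{\mu'}G_k-\lambda_k\mathrm{KL}(P_k^{\mu'}\|P_k^\mu)\le\lambda_k\log\mathbb Ee^{G_k/\lambda_k}$ and maximize over $\mu'$. ∎

### 4.2 The Net Tracker

**Lemma 3.** *The net tracker has $B\in[1,1+\varepsilon/3]$ and $\Phi(0)\lesssim N/\varepsilon$, and it satisfies (3).*

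**Proof.** Counting the possible views gives $I_k\lesssim Nk^2$, which bounds $\Phi(0)$. For $k\ge2$, both $m_k$ and $m_{k-1}$ lie within $2^{1-k}$ of $V_{k-1}$. Hence $\|\Delta_k\|\le4\cdot2^{-k}$, and this also holds for $k\le1$. It follows that every partial sum $B_k=1+\varepsilon/6+\sum_{j\le k}a_ju_j$ lies in $[1,1+\varepsilon/3]$.

Let $Z_k=m_k^\top g$. Then $Bz=\sum_kG_k$, where $G_0=B_0z_0$ and $G_k=B_kz_k+a_ku_kZ_{k-1}$. For $k\ge1$ we have $|G_k|\le\lambda_k$ and $G_k^2\le4z_k^2+2^{-k}Z_{k-1}^2$. Orthogonality of martingale differences gives $\mathbb EZ_{k-1}^2\le\sum_j\mathbb Ez_j^2$. By Lemma 2 and the inequality $e^s\le1+s+s^2$ for $s\le1$,

$$\Phi(S')-\Phi(S)\le\mathbb E[Bz]+\frac{6\varepsilon}{1100}\sum_{k\ge0}2^{k/2}\mathbb Ez_k^2\le\mathbb E[Bz]+\frac12\sum_{k\ge0}a_k\mathbb Ez_k^2.$$

Orthogonality also gives $\mathbb E[Bz]=(1+\varepsilon/6)z_0+\sum_ka_k\mathbb E[u_kz_k]$. The right side therefore equals $Q(\bar y)-Q(y)$. ∎

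### 4.3 The Gaussian Trackers

Coarse Gaussian views carry much less information than nets, which lowers the initial potential. The factor $p$ supplies curvature only where $y$ is within about $\rho$ of optimal. Elsewhere, the penalty pays for the variance.

**Lemma 4.** *Every Gaussian tracker has $B\in[1,1+\varepsilon/3]$ and $\Phi(0)\le L/\eta$, and it satisfies (3).*

**Proof.** The constants in this proof do not depend on $C_0$. We have $K+1\le L$, $\eta\le L^{-6}\tau_K$ and $\eta^3/\tau_K^4=L^{-16}/\rho$. These imply

$$\frac{\tau_k}{\lambda_k}\le L^{-6},\quad\frac\rho{\lambda_J}\le L^{-4},\quad\frac\eta\rho\le L^{-8},\quad\sum_{k>J}a_k\tau_k\le\frac2{L^2},\quad\eta\sum_{k>J}a_k^2\le\frac3{L^7\rho}. \tag{5}$$

Thus $\sum_k|b_k|\le2/L$. Also $0\le p\le3/L$. Hence every $B_k=1+p(1+\sum_{J<j\le k}b_j)$, for $k\ge J$, lies in $[1,1+4/L]\subseteq[1,1+\varepsilon/3]$.

For $k<K$, comparison with centered Gaussian views gives $I_k\le\sum_{j\le k}1/(2\tau_j^2)\le\tau_k^{-2}$. Together with $I_K\le\log|W|$ and $\tau_K^2\le1/N$, this yields $\Phi(0)\le L/\eta$. We prove (3) in five steps.

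*Step 1: tails.* We use the sub-Gaussian and subexponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ (Vershynin, 2018, Chapter 2). Conditional expectation increases neither norm.

For $1\le k<K$ we have $w-m_k=-\tau_k(\gamma_k-\mathbb E[\gamma_k\mid\mathcal F_k])$. So for every fixed vector $v$ with $\|v\|\le2$,

$$\|(w-m_k)^\top v\|_{\psi_2}\lesssim\tau_k.$$

This is also true for $k=0$ and $k=K$. Consequently $\|\Delta_k^\top v\|_{\psi_2}\lesssim\tau_k$ and $\|\mathbb E[(\Delta_k^\top v)^2\mid\mathcal F_J]\|_{\psi_1}\lesssim\tau_k^2$.

For $y'\in\{y,\bar y\}$, we have $w^\top y'\le h(w)\le H$ with probability at least $1/2$ given $\mathcal F_J$. Therefore

$$\ell(y')_+\le2\,\mathbb E\big[|(w-m_J)^\top y'|\ \big|\ \mathcal F_J\big],\qquad\text{so}\qquad\|\ell(y')_+\|_{\psi_2}\lesssim\tau_J.$$

Moreover, if $\mathbb E[(\Delta_k^\top y')^2\mid\mathcal F_J]\le L^2\tau_k^2$ for all $k>J$, then (5) gives $y'^\top My'\le2\tau_J\le\rho/L$.

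Let $\mathcal G$ be the event that $\mathcal E_y$ and $\mathcal E_{\bar y}$ hold, that $|u_k|,|z_k|\le L\tau_k$ for all $k$, and that $|(w-m_J)^\top y|\le\rho$. The estimates above give $\mathbb P(\mathcal G^c)\lesssim Le^{-cL^2}$.

Write $\delta$ for any term of size at most $(LN)^Ce^{-cL^2}$. Such a term is at most $1/T$ when $C_0$ is large. All parameters and their reciprocals are bounded by a fixed power of $LN$, and $\|w\|,\|m_k\|\le1$. So restricting an expectation below to $\mathcal G$ changes it by $\delta$. The exponential moments in Step 4 are the only exception, and we treat them separately.

*Step 2: curvature of $Q$.* Let $Z=m_J^\top g$ and $\bar Z=\max\{Z,-2\rho\}$. Define

$$A=z_0+\mathbb E\big[p(\bar Z+y^\top Mg)\big],\qquad D=\mathbb E\Big[p\Big(\frac{\bar Z^2}\rho+\sum_{k>J}a_kz_k^2\Big)\Big].$$

We have $q(\bar y)-q(y)=Z+\beta$, where

$$\beta=y^\top Mg+\tfrac12g^\top Mg=\tfrac12(y+\bar y)^\top Mg.$$

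On $\mathcal G$ we have $|\beta|\le\rho/2$, and Cauchy–Schwarz gives $\beta^2\le(\rho/L)g^\top Mg$.

For $|s'|\le1/2$ and $v=\max\{s,-2\}+s'$, we have $e^{s+s'}-1\ge v+v^2/5$. Indeed, $(e^v-1-v)/v^2$ is increasing and exceeds $1/5$ at $v=-5/2$, which handles $s\ge-2$. For $s<-2$ the right side is below $-1$. Hence on $\mathcal G$,

$$\frac\rho L\big(e^{q(\bar y)/\rho}-e^{q(y)/\rho}\big)\ge p\Big(\bar Z+\beta+\frac{(\bar Z+\beta)^2}{5\rho}\Big)\ge p\Big(\bar Z+y^\top Mg+\frac{\bar Z^2}{10\rho}+\frac{g^\top Mg}{10}\Big).$$

Since $p$ is $\mathcal F_J$-measurable, taking expectations gives

$$Q(\bar y)-Q(y)\ge A+D/10-\delta. \tag{6}$$

*Step 3: splitting the update.* For $k\ge J$ let $\bar Z_k=\bar Z+\sum_{J<j\le k}z_j$, and for $k>J$ let $X_k=pb_k\bar Z_{k-1}$. Since $z\le\bar Z_K$ and $B\ge1$,

$$Bz\le z+(B-1)\bar Z_K=\sum_{k\le J}z_k+p\bar Z+\sum_{k>J}(B_kz_k+X_k).$$

On $\mathcal G$ we have $b_k=a_ku_k$. By the martingale property, the right side therefore has expectation within $\delta$ of $A$.

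Let $\hat X_k=\operatorname{clip}(X_k;\lambda_k/L^3)$. Use $b_k^2/\lambda_k\le L^2\eta a_k^2$, the bound $\bar Z_k^2\le L(\bar Z^2+\sum_{j>J}z_j^2)$, $p\le3/L$ and (5) to get

$$\sum_{k>J}|X_k-\hat X_k|\le L^3\sum_{k>J}\frac{X_k^2}{\lambda_k}\le\frac p{L\rho}\Big(\bar Z^2+\sum_{k>J}z_k^2\Big). \tag{7}$$

The right side has expectation at most $D/L$. Define

$$G_k=\begin{cases}z_k,&k<J,\\ z_J+p\bar Z+p\bar Z^2/(L\rho),&k=J,\\ B_kz_k+\hat X_k+pz_k^2/(L\rho),&k>J,\end{cases}$$

and then subtract the penalty from $G_K$. By (7), these variables satisfy the hypothesis of Lemma 2. With $\pi=\mathbb P(r(w)>\rho)$,

$$\sum_k\mathbb EG_k\le A+2D/L-L^4\eta\pi+\delta. \tag{8}$$

*Step 4: exponential moments.* We have $|\bar Z|\le2\rho+\ell(\bar y)_++\ell(y)_-$ and $p\le e^{-\ell(y)_-/\rho}$. Therefore

$$\sqrt p\,|\bar Z|\le3\rho+\ell(\bar y)_+. \tag{9}$$

So $p\bar Z$ and $p\bar Z^2/\rho$ have $\psi_1$-norm $O(\rho)$. For $k>J$, the variable $z_k^2/\rho$ has $\psi_1$-norm $O(\tau_k)$. The penalty is at most $L^{-8}\lambda_K$. By (5), it follows that $\|G_k/\lambda_k\|_{\psi_1}\lesssim L^{-3}$ for all $k\ge1$.

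For $s=G_k/\lambda_k$, Cauchy–Schwarz now gives $\mathbb E[e^s\mathbf 1[s>1]]\lesssim e^{-cL^3}$. Hence

$$\lambda_k\log\mathbb Ee^{G_k/\lambda_k}\le\mathbb EG_k+\mathbb EG_k^2/\lambda_k+\delta. \tag{10}$$

On $\mathcal G$ we have $pz_k^2/(L\rho)\le|z_k|$ for $k>J$, and (9) gives $p\bar Z^2/(L\rho)\le\sqrt p\,|\bar Z|$. With (5) and (7), this yields

$$\sum_{k\ge1}\frac{\mathbb EG_k^2}{\lambda_k}\lesssim\sum_{k\ge1}\frac{\mathbb Ez_k^2}{\lambda_k}+\frac DL+\eta\pi+\delta. \tag{11}$$

*Step 5: the remaining variance.* Let $\mathcal N=\{\ell(y)\ge-2\rho\}\in\mathcal F_J$. On $\mathcal N\cap\mathcal G$ we have $p\ge1/(8L)$. On $\mathcal N^c\cap\mathcal G\cap\{h(w)\ge H\}$ we have $r(w)>\rho$. Since $H$ is a conditional median, $\mathbb P(\mathcal N^c)\le2\pi+\delta$.

For $k>J$, the quantity $z_k^2/\lambda_k$ is at most $L^2\eta$ on $\mathcal G$. On $\mathcal N\cap\mathcal G$ it is also at most $a_kz_k^2/L^2\le8pa_kz_k^2/L$.

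For $1\le k\le J$, we have $\mathbb Ez_k^2\le\mathbb E(z-\hat z)^2$ for every $\mathcal F_{k-1}$-measurable $\hat z$. If $k=1$, take $\hat z=0$. Otherwise take $\hat z=\operatorname{clip}(s-\operatorname{clip}(s;L\tau_k);2)$ with $s=V_{k-1}^\top g$, which is soft thresholding. In both cases $|z-\hat z|\le\min\{|z|,2L\tau_k\}$, except with probability $\delta$. Hence

$$\mathbb Ez_k^2/\lambda_k\lesssim\mathbb E\big[\eta\min\{z^2/\tau_J^2,\ L^2\}\big]+\delta.$$

The integrand is always at most $L^2\eta$. Also $\min\{|z|,\rho\}\le|\bar Z|+\sum_{j>J}|z_j|$. So on $\mathcal N\cap\mathcal G$ the integrand is at most

$$\frac{L^5\eta}{\rho^2}\Big(\bar Z^2+\sum_{j>J}z_j^2\Big)\le\frac{8p}{L^2\rho}\Big(\bar Z^2+\sum_{j>J}z_j^2\Big).$$

Summing over at most $L$ levels gives

$$\sum_{k\ge1}\mathbb Ez_k^2/\lambda_k\lesssim D/L+L^3\eta\pi+\delta. \tag{12}$$

Lemma 2, (8) and (10)–(12) now imply

$$\Phi(S')-\Phi(S)\le A+CD/L+(CL^3-L^4)\eta\pi+\delta.$$

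For large $C_0$, this and (6) prove (3). ∎

### 4.4 Lower Bound

Every exponent in the rate announced in the abstract is necessary.

**Theorem 5.** *For all $N,T\ge1$, all $\alpha\in(0,1]$ and every randomized learner, there is an instance with $R=1$ and $\|w_*\|\le1$ that satisfies (2) with $\xi_t=0$ and has*

$$T\cdot\mathbf E[REG_T]\ge\frac c{\log^7(2N)}\min\Big\{T,\ \frac{\sqrt T}\alpha,\ \frac{\sqrt N}{\alpha^{5/4}},\ \frac{N^{2/3}}\alpha\Big\}.$$

In the construction, an object has two parts. The user replaces the second part by a slightly biased random vector, which reveals little but may lose utility. She offsets the loss by a biased step in the first part. The two moves are coupled so that the learner discovers nothing about the best first part.

**Proof.** Notation is local to this proof. We draw $w_*$ at random; averaging then yields a fixed $w_*$.

*Boundary cases.* Let $n=\min\{T,N\}$. Give the first $n$ coordinates of $w_*$ independent random values $\pm1/\sqrt n$, offer plus or minus the $t$-th basis vector in round $t\le n$, and give optimal feedback. This standard construction forces expected regret $\sqrt n$.

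Alternatively, use one random sign in every round. Let the user return the optimal object with probability $\alpha$, and $y_t$ otherwise. This forces regret $\sum_{t\le T}(1-\alpha)^{t-1}\gtrsim\min\{T,1/\alpha\}$.

These two bounds suffice if $\alpha$ is bounded below or if $N$ or $T$ is bounded above. So assume that $\alpha\le c_1$ for a small constant $c_1$, and that $N$ and $T$ exceed large constants. Asymptotic notation refers to $N\to\infty$.

*Parameters.* Let

$$k=\lceil\log^{10}N\rceil,\qquad B=\min\{T,\lfloor N/(2k)\rfloor\},\qquad\ell=\big\lfloor\min\{T/B,\ (c_1/\alpha)^{1/2},\ (c_1B)^{1/3}\}\big\rfloor.$$

Then $1\le\ell\le N^{1/3}$, and $n=B\ell$ satisfies

$$T\ge n\gtrsim\min\{T,\ N/(k\sqrt\alpha),\ (N/k)^{4/3}\}. \tag{13}$$

Set

$$b=\frac1{2\sqrt\ell},\quad\sigma=\frac1{2\sqrt{Bk}},\quad\Gamma=\sigma b\sqrt k=\frac1{4\sqrt n},\quad\rho=\min\Big\{1,\frac\Gamma{192\alpha}\Big\},\quad\kappa=\frac{192\alpha\rho}\Gamma.$$

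For small $c_1$, the bounds $\alpha\ell^2\le c_1$ and $\ell^3\le c_1B$ give

$$\rho\ge512\,\Gamma/b^4,\qquad\alpha\le\kappa\le1. \tag{14}$$

Let $d$ be the largest integer with $k^d\le N^{0.9}$, so that $4^d=N^{o(1)}$. For a unit vector $u\in\mathbb R^k$, let $\chi(u)=(2^{-j}u^{\otimes j})_{j=0}^d$. Draw $u$ uniformly from the sphere and independent standard Gaussian vectors $v_1,\dots,v_B\in\mathbb R^k$. Put

$$w_*=\tfrac12\big(\chi(u),\sigma v_1,\dots,\sigma v_B\big).$$

This vector has at most $N$ coordinates, and $\|w_*\|\le1$ with probability $1-o(1)$.

*An ideal process.* An object is a pair $(a,x)\in\mathbb R^k\times\mathbb R^k$ with $\|a\|=1$ and $\|x\|\le1$. After the learner moves, an independent coin makes the round *active* with probability $\kappa$. In an inactive round the user returns the presented object.

The vectors $v_1,\dots,v_B$ are used in turn, each for a block of $\ell$ active rounds. Let $v$ be the current one. The process maintains two functions $m,\tilde m$ from the sphere to $\mathbb R^k$ and a matrix $\Sigma$. They are reset to $0,0,I$ at the start of each block. The features, specified below, realize the utility

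$$8U(a,x)=\rho\,u^\top a+\sigma\,(v-\tilde m(u))^\top x. \tag{15}$$

Suppose that the learner presents $(a,x)$. Let $s=u^\top a$, $P=I-aa^\top$ and $e=v-m(u)$. For $|s|\le1/2$ define the unit vector

$$f(u)=\big(f_1(s)Pu,\ f_2(s)\big)\in\mathbb R^{k+1},\qquad f_1(s)=\frac1{2(1-s^2)},\quad f_2(s)=\sqrt{1-\frac1{4(1-s^2)}}.$$

For $|s|>1/2$ let $f(u)=(0,1)$. Let $H$ be the $(2k+1)\times k$ matrix obtained by stacking $I$ above $f(u)x^\top$. Then $H^\top H=I+xx^\top$, which does not depend on $u$. In an active round the user draws

$$O=(\omega,\zeta,\nu)\sim\mathcal N\big(bHe,\ I-b^2H\Sigma H^\top\big),\qquad\omega,\zeta\in\mathbb R^k,\ \nu\in\mathbb R.$$

With $h=2\sigma/(\rho b)$, she returns

$$\bar a=\frac{a+hP\zeta}{\|a+hP\zeta\|},\qquad\bar x=\text{the projection of }\frac\omega{4\sqrt k}\text{ onto the unit ball}.$$

The state is then updated by

$$m(\cdot)\leftarrow m(\cdot)+b\Sigma\big(\omega+x\,f(\cdot)^\top(\zeta,\nu)\big),\qquad\Sigma\leftarrow\Sigma-b^2\Sigma(I+xx^\top)\Sigma.$$

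The function $\tilde m$ receives the same update, except that $f_1,f_2$ are replaced, for all $s$, by their Taylor polynomials of degree $d-1$ at zero. Thus $\tilde m$ is a polynomial of degree at most $d$. Since $2b^2\ell=1/2$, we always have $I/2\preceq\Sigma\preceq I$, and the covariance of $O$ is valid.

After $n$ active rounds, or after a draw with $\|O\|>2\sqrt k$, the process *stops*: all later features are zero. The context lists all earlier coins, objects and draws $O$. It therefore determines $m,\tilde m$ and $\Sigma$.

*The learner discovers nothing about $u$.* Call the context together with the learner's random seed the *record*. We claim that $v\sim\mathcal N(m(u),\Sigma)$ given $u$ and the record. This holds at the start of a block. If it holds before an active round, then under the same conditioning $(v,O)$ is jointly Gaussian, with $O\sim\mathcal N(0,I)$ and $\operatorname{Cov}(v,O)=b\Sigma H^\top$. Conditioning on $O$ gives exactly the stated update, which proves the claim.

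In particular, the conditional law of each $O$ does not depend on $u$. Hence the record, and with it every presented object, is independent of $u$.

Call a round *regular* if $|s|\le k^{-2/5}/2$ and $k/8\le\|e\|^2\le4k$. By spherical and Gaussian concentration, a given active round is irregular or has $\|O\|>2\sqrt k$ with probability at most $Ce^{-c\log^2N}$. Since $n\le N^{4/3}$, with probability $1-o(1)$ this happens in no active round.

*Features and approximation.* The functions $f_1,f_2$ are analytic and bounded by $2$ on the complex disc $|s|\le1/2$. Their $j$-th Taylor coefficients are therefore at most $2^{j+1}$ in absolute value.

Before the process stops, we can thus write $\tilde m(u)^\top x=\psi^\top\chi(u)$, where $\psi$ is linear in $x$, is determined by the context, and satisfies $\|\psi\|\lesssim(\ell-1)b\,4^d\sqrt k$. If $\ell=1$, then $\psi=0$. Otherwise $B=\lfloor N/(2k)\rfloor$ and $\sigma\|\psi\|\le N^{-1/3+o(1)}$.

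Form $4\phi(a,x)$ by placing $2\rho a$ in the degree-one slot, subtracting $\sigma\psi$ from the slots of $\chi$, and placing $x$ in the slot of $v$. This gives (15), with $\|\phi\|\le1$.

In a regular round, the Taylor remainders are at most $4k^{-2d/5}\le N^{-0.36+o(1)}$. As long as all earlier active rounds were regular, it follows that

$$\|m(u)-\tilde m(u)\|\le\ell b\,N^{-0.36+o(1)}=o(b). \tag{16}$$

*The actual instance.* We make two changes. If $\|w_*\|>1$, replace $w_*$ by zero and stop at once. If an irregular round is active, the user returns an optimal object and the process stops. Irregular rounds then satisfy (2), because $\kappa\ge\alpha$.

Consider a regular round. Condition on $w_*$, the past, the presented object, and the round being active. Then $\mathbf E[u^\top P\zeta]=b\,x^\top e/2$ and $\mathbf E\|\zeta\|^2\le2k$. Normalization moves $a+hP\zeta$ by at most $h^2\|\zeta\|^2/2$. Hence, by (14),

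$$\rho\,\mathbf E\,u^\top(\bar a-a)\ge\sigma x^\top e-\rho h^2k=\sigma x^\top e-\frac{4\Gamma^2}{\rho b^4}\ge\sigma x^\top e-\frac\Gamma{128}.$$

The vector $\omega$ has mean $be$, of norm at most $\sqrt k$, and covariance at most $I$. So the projection changes $\mathbf E\bar x$ by $O(e^{-ck})$. With (16),

$$\sigma\,\mathbf E\,(v-\tilde m(u))^\top(\bar x-x)\ge\frac{\sigma b\|e\|^2}{4\sqrt k}-\sigma x^\top e-o(\Gamma)\ge\frac\Gamma{32}-\sigma x^\top e-o(\Gamma).$$

The terms $\sigma x^\top e$ cancel. Averaging over the coin, the expected increase in $8U$ is at least $\kappa\Gamma/64=3\alpha\rho$. The range of $8U$ is at most $2\rho+5\sigma\sqrt k\le3\rho$. Thus (2) holds with no slack.

*Regret.* Let $T'=\min\{T,\lceil n/(8\kappa)\rceil\}$. By Markov's inequality, the first $T'-1$ rounds contain $n$ active rounds with probability at most $1/8$. So with probability at least $3/4$, the actual and ideal processes agree and have not stopped in any of the first $T'$ rounds.

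On this event, the regret of round $t$ is at least $\rho(1-u^\top a_t)/8$. In the ideal process, $1-u^\top a_t$ has mean $1$ and is at most $2$. The expected total regret is therefore at least

$$\frac{\rho T'}{16}\gtrsim\min\Big\{\rho T,\ \frac{\rho n}\kappa\Big\}\gtrsim\min\Big\{T,\ \frac{\sqrt n}\alpha\Big\}.$$

The theorem follows from (13) and $k^{2/3}\lesssim\log^7N$. ∎

One consequence is that the Preference Perceptron is optimal, up to logarithms, for all horizons up to $\min\{N/\sqrt\alpha,N^{4/3}\}$. The original lower bound of Shivaswamy and Joachims covers $T\le N$ with $\alpha=1$. For fixed $N$ and all $T\ge1/\alpha$, Theorems 1 and 5 determine the minimax total regret as $\Theta(1/\alpha)$.

### 4.5 Learners that Commit to a Weight Vector

A learner is *proper* if it announces $w_t$ before the context is chosen and presents a maximizer of $w_t^\top\phi(x_t,y)$, with ties broken by the environment. Bound (1) and the bounds of Gupta et al. (2026), Sakaue (2026b) and Zhou (2026) hold in this protocol. Theorem 1 cannot be attained in it.

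**Lemma 6.** *If $N\ge2$ and $T\ge N/\alpha^2$, every proper learner has expected total regret $\Omega(\sqrt N/\alpha^2)$ on some instance with $R=\|w_*\|=1$ that satisfies (2) with no slack.*

**Proof.** Take $n=\lfloor N/2\rfloor$ orthogonal planes. In each, draw the component of $w_*$ independently and uniformly from the circle of radius $1/\sqrt n$. Use each plane for $\lceil1/(8\alpha^2)\rceil$ rounds.

In such a round, offer $\{0,v_t,-v_t\}$, where $v_t$ is a unit vector in the plane orthogonal to $w_t$, and break the tie in favor of $0$. The user returns the better of $\pm v_t$ with probability $(1+\alpha)/2$ and the other one otherwise. This satisfies (2) with equality.

Compare this process with the one in which the answers for the current plane are fair coins. Each answer contributes relative entropy at most $\alpha^2$. By Pinsker's inequality, the two laws are within total variation $1/4$ at the start of every round for that plane.

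With fair coins, $\sqrt n\,|w_*^\top v_t|\in[0,1]$ has mean $2/\pi$. In the actual process, each round therefore costs at least $1/(3\sqrt n)$ in expectation. The total is at least $\sqrt n/(24\alpha^2)$. ∎

## 5. Conclusions

We determined, up to logarithmic factors, the minimax regret of Coactive Learning under expected $\alpha$-informative feedback. The dependence on $\alpha$ is polynomially better than earlier methods allow. For small $\alpha$, the dependence on the dimension is $N^{2/3}$, compared with at most $\sqrt N$ when feedback never does harm. In that easier case, and for constant $\alpha$, the earlier $O(\sqrt N/\alpha)$ bounds remain sharper than ours.

Two questions remain open. The bounds $N^{2/3}/\alpha$ and $\sqrt N/\alpha^{5/4}$ carry logarithmic factors in $T$, which we removed only from the bound $N/\alpha$. Also, Algorithm 1 works with an exponentially large net, and we do not know whether its rates can be reached in polynomial time.
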